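\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\tikzset{arc/.style={->,semithick,>={Stealth[round]}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Pa}{\mathit{Pa}}

\title{Linear-Delay Enumeration of Markov Equivalent DAGs\\
  by Ordered Edge Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov equivalence class collects the directed acyclic graphs (DAGs)
that encode the same conditional independencies. Wienöbst, Luttermann,
Bannach and Li\'skiewicz (2023) proved that its members can be listed
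with linear delay, by a pruned backtracking version of maximum
cardinality search on chordal graphs. We give a simpler proof. Number
the vertices along a topological ordering of one member. Then every
member is reached from this one by exactly one sequence of covered edge
reversals in which the heads of the edges never decrease. This follows
from the fact that an acyclically oriented clique has a unique source.
The argument applies unchanged to models with background knowledge.
Moreover, the resulting algorithm reverses at most three edges between
consecutive outputs. Such a listing was known with quadratic delay, and
improving that bound had been left as an open problem.
\end{abstract}

\section{Introduction}

Causal relations between random variables are commonly modeled by a
directed acyclic graph (DAG). Conditional independencies determine this
graph only up to its \emph{Markov equivalence class} (MEC), which is
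represented by a \emph{completed partially directed acyclic graph}
(CPDAG) \citep{verma1990,andersson1997}. An analysis that takes every
candidate DAG into account needs to list the class. As there may be
exponentially many members, a listing algorithm is judged by its
\emph{delay}, the longest time it works without producing an output.

The main theorem of \citet{wienobst2023} states that delay $O(n+m)$ is
achievable for a CPDAG with $n$ vertices and $m$ edges. Their algorithm
branches over the choices of a maximum cardinality search (MCS) in the
chordal components of the CPDAG. The proof uses that every admissible
orientation of a chordal graph comes from some run of the MCS. It then
needs a connectivity criterion to discard runs with the same result,
and a further argument about chordal graphs to evaluate this criterion
quickly. Both steps are carried out a second time, for a modified MCS,
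to accommodate background knowledge. We are not aware of a later
simplification.

The same authors also analyze a more naive method, based on the theorem
of \citet{chickering1995} that an MEC is connected under reversals of
\emph{covered} edges. This method explores the class by depth-first
search and stores all DAGs it has seen. With a suitable output rule, it
has delay $O(m^2)$ and consecutive outputs have \emph{structural
Hamming distance} (SHD) at most three. They leave open whether such a
sequence can be generated with smaller delay.

The contribution of this paper is the observation that one restriction
makes the naive method optimal. Number the vertices along a topological
ordering of the initial DAG, and obey the following rule:
\begin{quote}
  \emph{After reversing an edge that pointed to $v$, only reverse edges
  that point to $v$ or to a larger vertex.}
\end{quote}
Every member of the class is still reached, and it is reached in only
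one way (Fig.~\ref{fig:tree}). Hence there are no duplicates to detect.
The proof rests on one short lemma, which uses nothing but acyclicity
and v-structures. Chordality plays no role in it, and background
knowledge requires no separate treatment. Beyond the graphical
description of Markov equivalence, we rely on earlier results only to
compute the \emph{first} DAG. We obtain the linear-delay theorems of
\citet{wienobst2023} in full, and the same algorithm settles their
question on sequences with SHD at most three.

Several ingredients are known. Lemma~\ref{lemma:unique} is a variant of
the argument by which \citet[Lemma~2]{chickering1995} finds a covered
edge on which two equivalent DAGs disagree. We select the edge
differently, so that the selection is easy to invert. Traversing the
tree defined by such a selection is the \emph{reverse search} of
\citet{avis1996}. Moving the last vertex past its neighbors one edge at
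a time is the idea of the Gray code of \citet{savage1993} for all
acyclic orientations of a chordal graph, see also
\citet{cardinal2023}. Finally, alternating between pre- and post-order
output goes back to \citet{sekanina1960}. It is a standard way of
reducing delay \citep{uno2003}, and it is how \citet{wienobst2023}
obtain SHD three.

\begin{figure}[t]
  \centering
  \begin{tikzpicture}
    \node (1) at (-4.6,0.8) {$1$};
    \node (2) at (-4.6,-0.8) {$2$};
    \node (3) at (-3.4,0) {$3$};
    \node (4) at (-2.1,0) {$4$};
    \draw[arc] (1) -- (2);
    \draw[arc] (1) -- (3);
    \draw[arc] (2) -- (3);
    \draw[arc] (3) -- (4);
    \draw (-1.2,-1.2) -- (-1.2,1.2);

    \node (r) at (0,0) {$1234$};
    \node (a) at (2,0.8) {$2134$};
    \node (b) at (4,0.8) {$2314$};
    \node (c) at (6,0.8) {$3214$};
    \node (d) at (8,0.8) {$4321$};
    \node (e) at (2,-0.8) {$1324$};
    \node (f) at (6,-0.8) {$3124$};
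    \node (g) at (8,-0.8) {$4312$};
    \draw[arc] (r) -- node[above] {\scriptsize $2$} (a);
    \draw[arc] (a) -- node[above] {\scriptsize $3$} (b);
    \draw[arc] (b) -- node[above] {\scriptsize $3$} (c);
    \draw[arc] (c) -- node[above] {\scriptsize $4$} (d);
    \draw[arc] (r) -- node[below] {\scriptsize $3$} (e);
    \draw[arc] (e) -- node[below] {\scriptsize $3$} (f);
    \draw[arc] (f) -- node[below] {\scriptsize $4$} (g);
    \draw[dashed] (c) -- (f);
    \draw[dashed] (d) -- (g);
  \end{tikzpicture}
  \caption{A DAG (left) and the eight members of its MEC (right), each
    given by a topological ordering. An arrow labeled $v$ reverses the
    covered edge pointing to $v$. The dashed lines are the remaining
    covered edge reversals. They are excluded because labels may not
    decrease.}
  \label{fig:tree}
\end{figure}

\section{Preliminaries}

Graphs have $n \ge 1$ vertices and $m$ edges. Two distinct vertices are
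joined by at most one edge, which is undirected, $u - v$, or directed,
$u \to v$. In the latter case $u$ is the \emph{tail} of the edge and a
\emph{parent} of $v$, while $v$ is the \emph{head} and a \emph{child}
of $u$. We write $\Pa(v)$ for the set of parents of $v$. A
\emph{v-structure} is a pair of edges $u \to v \leftarrow w$ with $u$
and $w$ distinct and nonadjacent. The SHD of two DAGs with the same
adjacencies is the number of edges they orient differently.

A \emph{partially directed acyclic graph} (PDAG) is a graph without a
directed cycle. A \emph{consistent extension} of a PDAG $G$ is a DAG
that results from orienting the undirected edges of $G$ and has the
same v-structures as $G$. Let $[G]$ be the set of these DAGs. Markov
equivalence of two DAGs amounts to having the same adjacencies and the
same v-structures \citep{verma1990}. The CPDAG of an MEC has these
adjacencies, and directs precisely the edges on which all members
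agree. So if $G$ is the CPDAG of an MEC, then $[G]$ is that MEC.

Algorithms run on a random access machine and receive adjacency lists.
Our delay bounds include the time before the first and after the last
output. To get started, we use that \emph{one} member of an MEC is easy
to find. Appendix~\ref{appendix:extension} recalls why.

\begin{fact}[\citealp{andersson1997,tarjan1984}]\label{fact:extension}
  Given a CPDAG $G$, some DAG in $[G]$ can be computed in time $O(n+m)$.
\end{fact}

An edge $u \to v$ of a DAG is \emph{covered} if
$\Pa(v) = \Pa(u) \cup \{u\}$. We need only the following basic property
of such edges.

\begin{fact}[\citealp{chickering1995}]\label{fact:covered}
  Let $G$ be a PDAG, and let $u \to v$ be a covered edge of $D \in [G]$
  that is undirected in $G$. Reversing it gives a DAG in $[G]$ in which
  $v \to u$ is covered.
\end{fact}

\begin{proof}
  Let $P$ be the parent set of $u$ in $D$. After the reversal, $v$ and
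  $u$ have the parent sets $P$ and $P \cup \{v\}$, so $v \to u$ is
  covered. A covered edge lies in no v-structure, so the v-structures
  do not change. A new directed cycle would consist of $v \to u$ and a
  path $u \to \dots \to w \to v$ of $D$ with $w \ne u$. But then
  $w \in P$, and $D$ would contain a directed cycle itself.
\end{proof}

\section{Enumerating an MEC with Linear Delay}\label{section:main}

Fix a PDAG $G$ and a DAG $D_0 \in [G]$. Name the vertices $1,\dots,n$
such that every edge of $D_0$ points to its larger endpoint.

\begin{definition}
  An edge $v \to u$ of $D \in [G]$ is \emph{backward} if $v > u$. The
  \emph{level} $\ell(D)$ is the largest tail of a backward edge of $D$,
  and $\ell(D_0) = 1$. A \emph{move} from $D$ reverses a covered edge
  $u \to v$ that is undirected in $G$ and satisfies $v \ge \ell(D)$.
\end{definition}

The backward edges of $D$ are the edges on which $D$ and $D_0$
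disagree. By the definition of the level,
\begin{equation}\label{eq:closed}
  \text{if $v \ge \ell(D)$, then no edge of $D$ leads from
  $\{v+1,\dots,n\}$ to $\{1,\dots,v\}$.}
\end{equation}
The following lemma is the core of the proof. It identifies the last
move on the way to $D$.

\begin{lemma}\label{lemma:unique}
  Let $D \in [G] \setminus \{D_0\}$ and $v = \ell(D)$. Exactly one
  backward edge of $D$ with tail $v$ is covered.
\end{lemma}

\begin{proof}
  The symbol $\Pa$ refers to $D$. Let $C \ne \emptyset$ be the set of
  children of $v$ in $D$ that are smaller than $v$. By~\eqref{eq:closed},
  $C \cup \Pa(v)$ is the set of all neighbors of $v$ smaller than $v$,
  and thus the parent set of $v$ in $D_0$.

  Let $u \in C$. The DAGs $D_0$ and $D$ have the same v-structures but
  disagree on the edge between $u$ and $v$. So this edge lies in a
  v-structure of neither, which means:
  \begin{enumerate}
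    \item[(a)] $u$ is adjacent to every other vertex of $C \cup \Pa(v)$
      (consider $u \to v$ in $D_0$);
    \item[(b)] $v$ is adjacent to every other vertex of $\Pa(u)$
      (consider $v \to u$ in $D$).
  \end{enumerate}
  By (a) and the acyclicity of $D$, every parent of $v$ is a parent of
  $u$. By (b) and~\eqref{eq:closed}, every parent of $u$ other than $v$
  is a neighbor of $v$ smaller than $v$. Together,
  \[
    \Pa(v) \cup \{v\} \;\subseteq\; \Pa(u) \;\subseteq\;
    \Pa(v) \cup \{v\} \cup C .
  \]
  Hence $v \to u$ is covered iff $u$ has no parent in $C$. By (a), $C$
  is a clique. As $D$ is acyclic, exactly one vertex of this clique has
  no parent in it.
\end{proof}

\begin{lemma}\label{lemma:tree}
  A move that reverses $u \to v$ leads to a DAG of level $v$. The moves
  form a tree on $[G]$ that is directed away from its root $D_0$ and
  has depth at most $m$.
\end{lemma}

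\begin{proof}
  Let a move reverse $u \to v$ in $D$. By Fact~\ref{fact:covered}, the
  result $D'$ lies in $[G]$ and has the covered edge $v \to u$. This
  edge is backward by~\eqref{eq:closed}. So $D'$ has one more backward
  edge than $D$, and $\ell(D') = v$.

  Now let $D' \in [G] \setminus \{D_0\}$ be arbitrary, and let
  $v \to u$ be its edge from Lemma~\ref{lemma:unique}. We have just
  seen that a move leading to $D'$ must create this edge, so there is
  at most one such move. There is one, too. The edge is undirected in
  $G$, as $D'$ and $D_0$ disagree on it. Reversing it gives a DAG
  $D \in [G]$ in which $u \to v$ is covered (Fact~\ref{fact:covered})
  and $\ell(D) \le v$, and reversing it back is a move.

  Thus every DAG except $D_0$ has exactly one incoming move. Tracing
  these moves back removes one backward edge per step, and so ends at
  $D_0$ after at most $m$ steps.
\end{proof}

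The moves from a given DAG are easy to find.

\begin{lemma}\label{lemma:find}
  In a DAG, every vertex is the head of at most one covered edge, and
  all covered edges can be computed in time $O(n+m)$.
\end{lemma}

\begin{proof}
  Compute the parent lists, their sizes, and a topological ordering. If
  $u \to v$ is covered, then all other parents of $v$ are parents of
  $u$. So the only candidate for $u$ is the last parent of $v$ in the
  ordering. To test it, check first that $|\Pa(u)| = |\Pa(v)| - 1$. If
  so, mark $\Pa(v)$, check that all of $\Pa(u)$ is marked, and remove
  the marks. This takes time $O(1 + |\Pa(v)|)$ for each $v$.
\end{proof}

\begin{algorithm}[t]
  \caption{\textsc{ordered-enum}. The DAG $D$ is global, and
    $k,d,u,v$ are local.}
  \label{alg:enum}
  \DontPrintSemicolon
  \SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
  \SetKwFunction{FVisit}{visit}
  \SetKwProg{Fn}{function}{}{end}
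  \Input{A PDAG $G$ and a DAG $D_0 \in [G]$.}
  \Output{All DAGs in $[G]$.}
  \BlankLine
  number the vertices along a topological ordering of $D_0$\;
  $D := D_0$\;
  \FVisit{$1$, $0$}\;
  \BlankLine
  \Fn{\FVisit{$k$, $d$}}{
    \lIf{$d$ is even}{output $D$}
    \While{$D$ has a covered edge that is undirected in $G$ and has
      head $\ge k$}{
      let $u \to v$ be such an edge with the smallest head\;
      replace $u \to v$ by $v \to u$ in $D$\;
      \FVisit{$v$, $d+1$}\;
      replace $v \to u$ by $u \to v$ in $D$\;
      $k := v+1$\;
    }
    \lIf{$d$ is odd}{output $D$}
  }
\end{algorithm}

Algorithm~\ref{alg:enum}, which we call \textsc{ordered-enum},
traverses the tree of moves. It outputs DAGs of even depth when it
enters them and DAGs of odd depth when it leaves them.

\begin{theorem}\label{theorem:enum}
  Given a PDAG $G$ and $D_0 \in [G]$, \textsc{ordered-enum} outputs
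  every DAG in $[G]$ exactly once, with worst-case delay $O(n+m)$ and
  in space $O(n+m)$.
\end{theorem}

\begin{proof}
  Every call of \texttt{visit} restores $D$ before it returns, and by
  Lemma~\ref{lemma:tree} it begins with $k = \ell(D)$. Distinct covered
  edges have distinct heads, so the loop performs each move from $D$
  once. By Lemma~\ref{lemma:tree}, there is exactly one call for every
  DAG in $[G]$, and this call outputs it once. At most $m+1$ calls are
  active at a time, each with four local variables, which gives the
  space bound.

  Call the start or the end of a call an \emph{event}. Just before a
  call of depth $d$ starts, $d$ calls are active, and just before it
  ends, $d+1$ are. So an event comes with an output iff an even number
  of calls is active just before it. Each event changes this number by
  one. Hence \emph{exactly every second event comes with an output},
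  beginning with the first.

  Between two consecutive events, the algorithm searches for an edge
  once and reverses at most two edges. By Lemma~\ref{lemma:find} this
  takes time $O(n+m)$, if each edge carries a bit saying whether it is
  undirected in $G$. The same bound holds for the initialization and
  for writing a DAG.
\end{proof}

With $D_0$ supplied by Fact~\ref{fact:extension}, this is the main
theorem.

\begin{theorem}[\citealp{wienobst2023}]\label{theorem:cpdag}
  Given a CPDAG, the members of its MEC can be listed, each exactly
  once, with worst-case delay $O(n+m)$.
\end{theorem}

\section{Background Knowledge: PDAGs and MPDAGs}

Prior knowledge about edge directions leads to PDAGs that need not be
CPDAGs. Those that are closed under the orientation rules of
\citet{meek1995} are called \emph{maximally oriented} (MPDAGs).
Section~\ref{section:main} made no assumption on the PDAG $G$, so only
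the computation of $D_0$ changes.

\begin{fact}[\citealp{wienobst2021}]\label{fact:pdag}
  Given a PDAG, one can compute a consistent extension, or report that
  none exists, in time $O(n^3)$. For an MPDAG, time $O(n+m)$ suffices.
\end{fact}

Theorem~\ref{theorem:enum} now yields both generalizations of
Theorem~\ref{theorem:cpdag}. Note that a PDAG does not have to be
turned into an MPDAG first.

\begin{corollary}[\citealp{wienobst2023}]\label{corollary:pdag}
  For an MPDAG $G$, the set $[G]$ can be listed with worst-case delay
  $O(n+m)$. For an arbitrary PDAG, the same holds after preprocessing
  in time $O(n^3)$.
\end{corollary}

\section{Small Changes Between Consecutive DAGs}

On the example in Fig.~\ref{fig:tree}, \textsc{ordered-enum} outputs
\[
  1234,\; 2314,\; 4321,\; 3214,\; 2134,\; 3124,\; 4312,\; 1324 .
\]
The largest step, from $2134$ to $3124$, reverses three edges. This is
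the worst case in general.

\begin{theorem}\label{theorem:shd}
  Consecutive outputs of \textsc{ordered-enum} have SHD at most three.
  Hence the bounds of Theorem~\ref{theorem:cpdag} and
  Corollary~\ref{corollary:pdag} are attained by listings with this
  property.
\end{theorem}

\begin{proof}
  Every reversal directly precedes the start of a call or directly
  follows the end of a call. Charge it to that event, so that no event
  is charged twice. By the proof of Theorem~\ref{theorem:enum}, two
  consecutive outputs belong to the first and the last of three
  consecutive events. Every reversal between the two outputs is charged
  to one of these three.
\end{proof}

This answers the question of \citet{wienobst2023}, lowering the delay
for such a listing from $O(m^2)$ to $O(n+m)$. They also exhibit an MEC
that has no listing with SHD at most two. So, as long as every DAG is
written out in full, \textsc{ordered-enum} is optimal in both respects.

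\section{Conclusion}

Requiring the heads of the reversed edges not to decrease selects a
spanning tree of an MEC. A single traversal of this tree gives linear
delay, linear space and SHD at most three, with or without background
knowledge. Our results are theoretical, and we have not compared the
practical running time with that of the MCS-based algorithm.

It would be interesting to know whether a similar rule exists for
maximal ancestral graphs. These can be listed with polynomial delay
\citep{wang2025}, and in the absence of selection bias their
equivalence classes are connected under single changes of edge marks
\citep{zhang2005}.

\appendix

\section{Computing the First DAG}\label{appendix:extension}

We recall the standard derivation of Fact~\ref{fact:extension} from two
classical results. By \citet[Theorem~4.1]{andersson1997}, a CPDAG $G$
has the following properties.
\begin{enumerate}
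  \item[(i)] A cycle that can be traversed without going against a
    directed edge consists of undirected edges only.
  \item[(ii)] There is no induced subgraph $a \to b - c$.
  \item[(iii)] The undirected edges form a chordal graph, that is, one
    without induced cycles of length four or more.
\end{enumerate}
By \citet{tarjan1984}, the vertices of a chordal graph can be ordered
in time $O(n+m)$ such that the earlier neighbors of each vertex form a
clique.

Compute such an ordering for the graph in (iii), and direct each
undirected edge of $G$ to its later endpoint. By (i), a directed cycle
of the result would use newly directed edges only, which is impossible
as these follow the ordering. A new v-structure would contain one newly
directed edge, contradicting (ii), or two, contradicting the choice of
the ordering. So the result belongs to $[G]$.

\end{document}
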